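# Optimism with a Short Plan: Refuting and Repairing the WorldCoder Sample Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of WorldCoder (Tang, Key and Ellis, 2024) states that an agent planning in a consistent, optimistic world model reaches its goal within $D(K+1)$ actions. Here $D$ is the diameter of the environment and $K$ is the logical dimensionality of the model class. We show that the statement is false: on a three-state environment, no agent satisfies any bound that depends only on $D$ and $K$. We then give short proofs of two corrected bounds for an agent whose plans have length at most $D$. One replaces $K$ by the eluder dimension, and recovers $D(K+1)$ for tabular and linear classes. The other keeps $K$ at the cost of a logarithmic factor, which is necessary.

## 1 Introduction

Suppose a friend picks a number, and answers each of your guesses with "too low" or "too high". However long you play, two answers summarize everything you have learned: the best lower bound and the best upper bound. Yet you cannot promise to win in three guesses. How, then, does the number of facts worth keeping limit the number of mistakes a learner makes?

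This question decides the status of the main theorem of Tang, Key and Ellis [1]. Their agent adopts a world model that fits its experience and predicts that the goal is reachable. It follows that model until it wins or is surprised. Their analysis bounds the number of surprises by $K$, the largest size of a dataset with no redundant point. It bounds the time between surprises by the diameter $D$.

Both steps fail, and so does the conclusion. **The theorem therefore has no proof at its stated strength, and the positive results below are corrections of it.** Table 1 compares the statements.

| | Choice of model | Plan length | Actions to reach the goal |
|---|---|---|---|
| Claim of [1] | any consistent, optimistic model | unrestricted | $D(K+1)$, **false** |
| Theorem 2.7(a) | any consistent, optimistic model | at most $D$ | $D(E+1)$ |
| Corollary 2.8 | the same, in a tabular or linear class | at most $D$ | $D(K+1)$ |
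| Theorem 2.7(b) | a central model | at most $D$ | $D(1+K\ln\lvert\mathcal M\rvert)$ |

*Table 1: $\mathcal M$ is the model class and $E$ is its eluder dimension.*

This note contributes three things:

1. A counterexample with $D=1$ and $K\le2$ that defeats every agent.
2. Corrected bounds with short, self-contained proofs. The argument in [1] uses three lemmas to maintain an independent subset of the replay buffer. We maintain no such subset. One bound is read off a definition, and the other follows from taking a minimal cover. Both arguments adapt known ideas, credited in Section 4.
3. A lower bound showing that $D(1+K\ln|\mathcal M|)$ is optimal for deterministic agents up to a factor $2\ln K$.

## 2 Methods

### 2.1 Problem statement and notation

We work in a deterministic episodic MDP with states $S$ and actions $A$. The task is fixed, so we omit the context variable of [1]. There is a nonempty set of goal states, and the agent starts outside it. The episode ends, with positive reward, exactly when the agent enters a goal state.

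**World models.** A model $m=(\hat T,\hat R)$ consists of maps $\hat T:S\times A\to S$ and $\hat R:S\times A\times S\to\mathbb R\times\{0,1\}$. The second output of $\hat R$ says whether the episode ends. The agent knows a class $\mathcal M=\mathcal T\times\mathcal R$ containing the true model $m^*$.

**Data.** A data point is any tuple $x=(s,a,r,s',d)$. The model $m$ *explains* $x$, written $m\vdash x$, if $\hat T(s,a)=s'$ and $\hat R(s,a,s')=(r,d)$. Otherwise $m$ *fails* $x$.

**Plans.** A *plan* for $m$ from $s$ is an action sequence that, simulated in $m$ from $s$, ends the episode at its last step with positive reward. A model satisfies $\phi_1$ if it explains every observation so far. It satisfies $\phi_2$ if it has a plan from the initial state.

### 2.2 Understanding the claimed bound

The first two definitions are those of [1].

**Definition 2.1.** A dataset is **mutually independent** if each of its points has a *witness*: a model in $\mathcal M$ that fails that point and explains all the others. The **logical dimensionality** $K$ is the largest size of such a dataset.

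Distinct points have distinct witnesses, so $K\le|\mathcal M|$. A single point failed by $m^*$ is mutually independent, so $K\ge1$.

**Definition 2.2.** The **diameter** $D$ is the largest shortest-path distance from one state to another in the true MDP.

If goal states are made absorbing, we omit pairs that start at a goal, since otherwise $D=\infty$ and nothing is claimed. All our results hold with or without absorbing goals. The upper bounds use only this consequence of the definition:

$$m^*\text{ has a plan of length at most }D\text{ from every non-goal state.}\tag{1}$$

**Claim 2.3** ([1, Theorem 2.4]). *If $m^*\in\mathcal M$, an agent that plans optimally in models satisfying $\phi_1\wedge\phi_2$ reaches the goal within $D(K+1)$ actions.*

**Theorem 2.4.** *Claim 2.3 is false. For every $n$ there is a class of $n$ three-state models, each of diameter $1$, such that $K\le2$ and:*

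*(a) for some true model, an agent meeting the hypotheses of the claim takes $n$ actions;*

*(b) for every agent, even a randomized one, and every $k$, there is a true model under which the agent finishes within $k$ actions with probability at most $(2^k-1)/n$.*

The claim promises at most $3$ actions here. Part (a) refutes it at $n=4$. Part (b), at $n=8$, shows that no choice of models or planner rescues it. The proof is in Section 3.

### 2.3 A repaired architecture

**Algorithm 1: Optimism with a short plan.** Set $V\gets\mathcal M$ and repeat the following round.

1. Delete from $V$ every model with no plan of length at most $D$ from the current state.
2. Choose $m\in V$ and such a plan for $m$.
3. Execute the plan. Stop if the goal is reached. Abandon the plan as soon as $m$ fails an observation.
4. Delete from $V$ every model that fails an observation.

Every chosen model satisfies $\phi_1\wedge\phi_2$. Step 1 strengthens optimism by asking for a short plan from where the agent now stands. Step 3 makes explicit that the agent follows a plan to the goal, which the proof in [1] also assumes.

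We analyze two ways of choosing $m$: arbitrarily, or so that any mistake it makes is shared by many other candidates.

**Definition 2.5.** The **eluder dimension** $E$ is the supremum of the lengths of sequences $x_1,\dots,x_t$, all explained by $m^*$, such that for each $i$ some model in $\mathcal M$ explains $x_1,\dots,x_{i-1}$ and fails $x_i$.

**Definition 2.6.** A model $m$ in a finite set $V\subseteq\mathcal M$ is **central** if every data point that $m$ fails is failed by at least $|V|/K$ members of $V$.

**Theorem 2.7.** *Let $m^*\in\mathcal M$ and $D<\infty$.*

*(a) With arbitrary choices in step 2, Algorithm 1 reaches the goal within $D(E+1)$ actions.*

*(b) If $\mathcal M$ is finite, step 2 can always choose a central model. With these choices, Algorithm 1 reaches the goal within $D(1+K\ln|\mathcal M|)$ actions.*

**Corollary 2.8.** *With arbitrary choices, Algorithm 1 reaches the goal within $D(K+1)$ actions in each of these cases:*

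- ***Tabular:*** *$\mathcal T$ and $\mathcal R$ contain all maps of their respective types.*
- ***Linear:*** *$S$ is a nonzero vector space, $\mathcal R$ is a singleton, and $\mathcal T$ consists of the maps $(s,a)\mapsto W\psi(s,a)$, for a fixed finite-dimensional feature map $\psi$ and all linear maps $W$ into $S$.*

Informally, each round costs at most $D$ actions and yields either the goal or a counterexample. In (a), the counterexamples form a sequence as in Definition 2.5. In (b), each removes at least a $1/K$ fraction of the candidates. Appendix A gives the full proofs.

## 3 Results in Three Environments

The first environment proves Theorem 2.4. The second shows why plans must be short, and the third shows that Theorem 2.7(b) is nearly tight.

In all three, $\mathcal R$ contains only the true reward function. It returns $(1,1)$ on entering the goal and $(0,0)$ otherwise. The discount factor lies in $(0,1)$, so optimal planning means following a shortest plan.

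**Number guessing (proof of Theorem 2.4).** Let $S=\{\mathrm{low},\mathrm{high},\mathrm{goal}\}$ and $A=\{0,\dots,n+1\}$, with initial state $\mathrm{low}$. For $\theta\in\{1,\dots,n\}$, put

$$T_\theta(s,a)=\begin{cases}\mathrm{low}&a<\theta,\\ \mathrm{goal}&a=\theta,\\ \mathrm{high}&a>\theta.\end{cases}$$

The actions $0$, $\theta$ and $n+1$ lead to the three states, so $D=1$. Every model satisfies $\phi_2$, and the unique optimal action in model $\theta$ is $\theta$.

The values of $\theta$ that explain a given data point form an interval, possibly empty. Suppose three points of a mutually independent dataset had witnesses $\theta_1<\theta_2<\theta_3$. The point failed by $\theta_2$ would be explained by $\theta_1$ and $\theta_3$, and hence by $\theta_2$, a contradiction. So $K\le2$.

For (a), let the true value be $n$, and let the agent always adopt the smallest consistent $\theta$. After it plays $1,\dots,j-1$, the consistent values are $j,\dots,n$, so it next plays $j$. It takes $n$ actions.

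For (b), fix the agent's random bits. Each action is then determined by the preceding string of low/high answers. Across all true models, at most $1+2+\dots+2^{k-1}=2^k-1$ different actions occur in the first $k$ steps. The agent therefore finishes in time for at most $2^k-1$ values of $\theta$. Averaging over the random bits and a uniform $\theta$ gives success probability at most $(2^k-1)/n$, so some $\theta$ satisfies this bound. ∎

The run in (a) locates the first gap in [1]. Lemma $\gamma$ there supplies a witness for each new counterexample, and the proof then adds that counterexample to an independent set. But the old witnesses need not explain the new point. Here the agent learns $\theta>1$ and then $\theta>2$, and no model explains the second fact while failing the first.

**Hidden shortcut.** Let $S=A=\{0,\dots,n\}$, with initial state $0$ and goal $n$. The class $\mathcal T$ has two members:

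$$T(s,a)=a,\qquad T'(s,a)=\begin{cases}a&a\le s+1,\\ s&\text{otherwise.}\end{cases}$$

The true one is $T$, so $D=1$. There is only one other model, so $K\le2$ and $E\le1$. An agent holding $T'$ follows its unique shortest plan $1,2,\dots,n$. Every prediction comes true, and $\phi_1\wedge\phi_2$ holds throughout. The agent takes $n$ actions.

This is the second gap, in Lemma $\beta$ of [1]: the true diameter does not bound the length of plans in a false model. Replacing $K$ by $E$ is therefore not enough to repair Claim 2.3. Limiting plan length is not enough either, since every optimal plan in number guessing has length one.

**Password.** Fix $b\ge2$, $h\ge1$ and $D\ge1$. Passwords $\theta$ and actions are words in $\{1,\dots,b\}^h$. There are score states $0,\dots,h$ and corridor states $c_1,\dots,c_{D-1}$. The agent starts at score $0$, and the goal is score $h$.

From a score state, the first $D-1$ actions lead through the corridor, whatever they are. The $D$-th action is a *guess*. It leads to the score equal to the length of its longest common prefix with $\theta$. Every score is attainable, so each of the $b^h$ models has diameter $D$.

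**Proposition 3.1.** *This class has $K=b$. For every deterministic agent, some password forces at least*

$$D\bigl(1+(b-1)h\bigr)=D\bigl(1+(K-1)\log_K|\mathcal M|\bigr)$$

*actions.*

The proof is in Appendix B. Since $K\ln K/(K-1)\le2\ln K$, Theorem 2.7(b) is within a factor $2\ln K$ of this lower bound. For $K=2$, inequality (2) in Appendix A gives the upper bound $D(1+\log_2|\mathcal M|)$, which matches it exactly.

## 4 Related Work

**Optimism in deterministic environments.** Sunehag and Hutter [2] analyze an agent that follows an optimistic model until it is contradicted, with an error bound linear in the size of the class. The eluder dimension is due to Russo and Van Roy [3]. Wen and Van Roy [4] use it to count suboptimal episodes in deterministic systems, and Osband and Van Roy [5] apply it to model classes. Theorem 2.7(a) is this standard counting argument in the setting of [1]. The observation that a plan yields either the goal or a counterexample also appears in [1].

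**Star number and eluder dimension.** Restricted to data explained by $m^*$, the quantity $K$ is a version of the star number of Hanneke and Yang [6]. Threshold functions are known to have star number two and unbounded eluder dimension. See Li et al. [7], who simplify an example of Foster et al. [8]. Number guessing embeds this separation in an MDP and adds the classical lower bound for binary search. We know of no earlier work that points out the consequence for [1].

**Learning from counterexamples.** The closest predecessor of Theorem 2.7(b) is due to Balcázar, Castro, Guijarro and Simon [9]. They learn a finite class $\mathcal C$ with $\lceil k\ln|\mathcal C|\rceil$ equivalence queries, where $k$ is the strong consistency dimension, also called the dual Helly number. The idea of choosing a hypothesis whose every counterexample removes a fixed fraction of the candidates comes from this literature. We phrase it as a minimal cover, which produces the quantity $K$ of [1] directly, and apply it to models with short plans. Hanneke, Livni and Moran [10] give related bounds for infinite binary classes. Prefix feedback, as in the password environment, is a folklore example in query complexity.

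## 5 Limitations and Open Directions

Our counterexamples concern the theorem of [1] and do not bear on its experiments.

Theorem 2.7 counts actions and ignores computation. Finding a central model may require enumerating the class, and a language model need not propose one. Part (a) permits any choice of model and any class, but $E$ can be much larger than $K$.

Algorithm 1 needs to know $D$ or an upper bound to use in its place. For part (b), Appendix A removes this need at the cost of a factor of four. We have not closed the gap of order $\ln K$ between Theorem 2.7(b) and Proposition 3.1.

## A Theoretical analysis of optimism with a short plan

**Observation.** The true model is never deleted from $V$: it survives step 1 by (1), and it explains every observation. Each round takes at most $D$ actions. If the chosen model explains every observation in its round, the real trajectory is the simulated one and the goal is reached. So each unsuccessful round $i$ yields an observation $x_i$ failed by the chosen model $m_i$. It remains to bound the number of unsuccessful rounds.

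**Lemma A.1.** *Every finite nonempty $V\subseteq\mathcal M$ has a central model.*

*Proof.* Write $F_x=\{m\in V:m\nvdash x\}$. If no model is central, the sets $F_x$ of size less than $|V|/K$ cover $V$. Take a minimal subcover $F_{y_1},\dots,F_{y_k}$. By minimality, each $F_{y_j}$ contains a model that lies in none of the others. That model fails $y_j$ and explains the rest, so $\{y_1,\dots,y_k\}$ is mutually independent and $k\le K$. But at most $K$ sets of size less than $|V|/K$ cannot cover $V$. ∎

**Proof of Theorem 2.7.** Suppose the first $t$ rounds are unsuccessful.

(a) Each $m_i$ explains $x_1,\dots,x_{i-1}$ and fails $x_i$, while $m^*$ explains them all. Hence $t\le E$.

(b) Central models exist by Lemma A.1. Since $m_i$ is central and fails $x_i$, step 4 deletes at least a $1/K$ fraction of $V$. The true model survives, so

$$1\le(1-1/K)^t\,|\mathcal M|\le e^{-t/K}|\mathcal M|.\tag{2}$$

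Hence $t\le K\ln|\mathcal M|$.

In each case, add the successful round and multiply by $D$. ∎

**Proof of Corollary 2.8.** It suffices to show $E\le K$. Let $x_1,\dots,x_t$ be as in Definition 2.5, with state-action pairs $(s_i,a_i)$. We show that these points are mutually independent.

In the tabular case, the points are distinct and all explained by $m^*$, so the pairs $(s_i,a_i)$ are distinct. Changing the true reward at $(s_i,a_i)$ alone gives a witness for $x_i$.

In the linear case, let $W^*$ be the true map and put $\psi_i=\psi(s_i,a_i)$. The model $W$ explains $x_i$ exactly when $(W-W^*)\psi_i=0$. By Definition 2.5, each $\psi_i$ therefore lies outside the span of its predecessors. Choose linear functionals $f_i$ with $f_i(\psi_j)=\delta_{ij}$, and a nonzero $v\in S$. Then $z\mapsto W^*z+f_i(z)v$ is a witness for $x_i$. ∎

**Unknown diameter.** Run the algorithm of part (b) with $H=1,2,4,\dots$ in place of $D$. Whenever $V$ becomes empty, double $H$ and refill $V$ with all consistent models. A model is chosen only while $V$ is nonempty, so the count in (2) allows at most $1+K\ln|\mathcal M|$ rounds for each $H$. The first $H\ge D$ succeeds, if no earlier value has, and it is less than $2D$. The values of $H$ thus sum to less than $4D$, and the agent takes fewer than $4D(1+K\ln|\mathcal M|)$ actions.

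## B Analysis of the password environment

**Proof of Proposition 3.1.**

*The value of $K$.* Take $b$ guesses with distinct first letters, each recorded with score $0$. A password with first letter $c$ fails only the guess that starts with $c$. Hence $K\ge b$.

Let $P(u)$ be the set of passwords with prefix $u$. The set of passwords explaining a given data point is empty, is everything, is a singleton, or has the form $P(u)\setminus P(uc)$ for a word $u$ and a letter $c$.

Consider a mutually independent dataset with at least three points. Any two of its sets intersect, since both contain the witness of a third point. Neither contains the other, because of their own witnesses. This rules out the first three forms.

Now take two of its sets, $P(u)\setminus P(uc)$ and $P(u')\setminus P(u'c')$, with $|u|\le|u'|$. They intersect, so $u$ is a prefix of $u'$. If it were a proper prefix, $P(u')$ would be either disjoint from the first set or contained in it, and both are excluded. So all the sets share one word $u$ and have different letters $c$. There are at most $b$ of them, and $K=b$.

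*The lower bound.* An adversary keeps a prefix $u$, initially empty, and a set $C$ of possible next letters, initially $\{1,\dots,b\}$. It maintains the invariant that every password extending $u$ by a letter of $C$ agrees with all answers so far. While $|u|<h$, it answers as follows.

- A guess that does not start with $u$ receives the length of its common prefix with $u$.
- A guess that starts with $uc$ receives $|u|$, and $c$ is deleted from $C$ if present. If one letter now remains in $C$, that letter is appended to $u$ and $C$ is reset to $\{1,\dots,b\}$.

Both rules preserve the invariant, and every answer is less than $h$. Each guess deletes at most one letter, and completing $u$ takes $(b-1)h$ deletions. So some password agrees with the first $(b-1)h$ answers, none of which is the goal. Under that password the agent needs at least $1+(b-1)h$ guesses, each costing $D$ actions. ∎
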